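\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\def\K{\mathcal{K}}
\def\Kinf{\mathcal{K}_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\A{\mathcal{A}}
\def\mer{\hfill$\circ$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{claim}{Claim}

\begin{document}

\begin{frontmatter}

\title{A direct proof of the Lyapunov characterization of semiglobal
input-to-state stability for discrete-time models under non-uniform sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vallarella and Haimovich proved that a discrete-time model of a non-uniformly
sampled system is semiglobally input-to-state stable if and only if its one-step
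map meets certain boundedness and continuity-at-zero conditions and it admits a
family of possibly discontinuous Lyapunov functions. Their proof of necessity
establishes robust stability of an auxiliary system and then applies a converse
theorem for that property. We give a short, self-contained proof of the full
equivalence in which both stages disappear. The Lyapunov function comes from a
supremum over the finite trajectories whose final state dominates all of their
inputs, and its decrease follows from a two-case comparison. For sufficiency, a
telescoping sum replaces the comparison with a differential equation. The only
auxiliary fact needed is that a nondecreasing function tending to zero at the
origin has a $\Kinf$ majorant. A variant of the construction shows that one
finite-valued, possibly discontinuous, Lyapunov function serves for all bounds on
the state and input, with only the maximum sampling period depending on these bounds.
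\end{abstract}

\begin{keyword}
Sampled-data systems \sep non-uniform sampling \sep
input-to-state stability (ISS) \sep converse Lyapunov theorems.
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A nonlinear plant controlled through a sampler and a zero-order hold is often
studied by means of a discrete-time model. One first proves that the model is
stable and then, if the model is approximate, transfers the conclusion to the
plant; see \cite{NTK99,NT04} for constant sampling periods and \cite{VH19} for
varying ones. The periods that can be tolerated typically shrink as the initial
state and the disturbance grow. Vallarella and Haimovich \cite{VH18} captured this
in the notion of semiglobal input-to-state stability under varying sampling rate
(S-ISS-VSR). Their main result \cite[Theorem~3.2]{VH18} says that S-ISS-VSR is
equivalent to three conditions on the one-step map together with a Lyapunov
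condition. The sufficiency argument was later adapted to exponential stability in
\cite{VCH20}.

The harder half of the equivalence is the construction of the Lyapunov function.
The established route, due to Sontag and Wang \cite{SW95} and followed in discrete
time by Jiang and Wang \cite{JW01}, has two stages. First one shows that the
system is uniformly asymptotically stable when each input value is small relative
to the \emph{current} state. Then one applies a converse Lyapunov theorem for this
robust stability property. In \cite{VH18}, the first stage takes an auxiliary
feedback system, an induction for boundedness, another for attractivity, and the
conversion of $\epsilon$-$\delta$ properties into a new $\KL$ estimate. The second
stage rests on Sontag's lemma on $\KL$ functions \cite{Sontag98}. Recently,
Bachmann and Mironchenko \cite{BM26} replaced the auxiliary system, in continuous
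time, by a class of trajectory-dominated inputs; their argument still has both
stages. Gr\"une \cite{Grune02} obtains a Lyapunov function directly from a
trajectory estimate, but that estimate has fading memory in the input, and
deriving it from ISS is a separate step.

This paper proves the theorem of \cite{VH18}, with the same hypotheses and
conclusions, without either stage. The idea is to compare the inputs with the
\emph{final} state of a finite trajectory. For such a trajectory the input term of
the ISS estimate can be absorbed into the left-hand side, so a decay estimate is
available at once. The price is that this class of trajectories is not closed under
adding a step at the beginning, which is how the decrease of a Lyapunov function
is normally obtained. However, adding a step fails only when the final state is
small, and a bounded time weight makes such trajectories harmless. We have not
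found this construction in the literature. We also shorten the proof of
sufficiency, where a telescoping sum takes the place of the interpolation in time
and the comparison lemma of \cite{LSW96} used in \cite{VH18}.

The other ingredients are known. Suprema along trajectories with a bounded
increasing time weight are classical in converse Lyapunov theory
\cite{Massera56,LSW96}, and so is rescaling a Lyapunov function to obtain a
$\Kinf$ decrease rate; see, e.g., \cite{JW01}. The one-step inequality
\eqref{eq:maxform} below is a sampled version of the strong implication form of
Gr\"une and Kellett \cite{GK14} and of the max form in \cite{NGGRW}. We derive it
by the case distinction used in \cite{NGGRW,VH18}.

Section~\ref{sec:preliminaries} describes the models and the stability property.
Section~\ref{sec:mainresults} contains the theorem, its proof, and a refinement.
Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusions}
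concludes. The single auxiliary lemma is proved in the appendix.

\textbf{Notation:}
$\N_0$ is the set of nonnegative integers and $|\cdot|$ is the Euclidean norm. The
class $\K$ consists of the continuous, strictly increasing maps
$\R_{\ge0}\to\R_{\ge0}$ that vanish at $0$, and $\Kinf$ of the unbounded ones among
them. A map $\beta:\R_{\ge0}^2\to\R_{\ge0}$ is of class $\KL$ if each
$\beta(\cdot,t)$ lies in $\K$ and, for $s>0$, $\beta(s,\cdot)$ decreases strictly
to $0$. The set of sequences $\{T_i\}_{i\in\N_0}$ with all terms in $(0,T)$ is
$\Phi(T)$, and $t_k:=\sum_{i<k}T_i$. Empty sums, and suprema of empty sets of
nonnegative numbers, equal $0$.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Problem statement}

Let $x_{k+1}=F(x_k,u_k,T_k)$ be an exact or approximate model of a sampled plant,
with state $x_k\in\R^n$ and sampling period $T_k>0$. A feedback
$u_k=U(x_k,e_k,T_k)$, subject to a measurement or actuation error $e_k\in\R^q$,
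leads to a closed loop
\begin{equation}
  \label{eq:system}
  x_{k+1}=\bar F(x_k,e_k,T_k).
\end{equation}
We seek to characterize the stability of \eqref{eq:system} with respect to the
input $e$. No regularity of $\bar F$ is assumed. Nor does $\bar F$ have to be
defined everywhere: a condition imposed on $\bar F(x,e,T)$ or on $x_k$ includes
the requirement that this value exists.

\subsection{Semiglobal ISS for varying sampling rate}

\begin{definition}[\cite{VH18}]
  \label{def:iss}
  System \eqref{eq:system} is S-ISS-VSR if there are $\beta\in\KL$,
  $\gamma\in\Kinf$ and $T^\star:\R_{\ge0}^2\to(0,\infty)$ with the following
  property. For all $M,E\ge0$, every solution with $|x_0|\le M$,
  $\sup_i|e_i|\le E$ and $\{T_i\}\in\Phi(T^\star(M,E))$ obeys
  \begin{equation}
    \label{eq:iss}
    |x_k|\le\beta(|x_0|,t_k)+\gamma\Big(\sup_{i<k}|e_i|\Big),\qquad k\in\N_0.
  \end{equation}
\end{definition}

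We may assume that $T^\star\le1$ and that $T^\star$ is nonincreasing in each
argument: replace $T^\star(M,E)$ by the least of $1$ and the numbers
$T^\star(j,j)$ with $j\in\N_0$, $j\le M+E+1$. Note also that \eqref{eq:iss} at
$k=0$ gives $\beta(s,0)\ge s$, so that $\beta(\cdot,0)\in\Kinf$.

\section{Main Results}
\label{sec:mainresults}

Each half of the proof uses the following standard fact once
(cf.\ \cite[Lemma~2.5]{CLS98}). Its proof is in \ref{app:majorant}.

\begin{lemma}
  \label{lem:majorant}
  If $g:\R_{\ge0}\to\R_{\ge0}$ is nondecreasing and $g(s)\to0$ as $s\to0^+$, then
  $g\le\eta$ for some $\eta\in\Kinf$.
\end{lemma}

The next statement is \cite[Theorem~3.2]{VH18}.

\begin{theorem}[Vallarella and Haimovich]
  \label{thm:main}
  Statements 1 and 2 below are equivalent.
  \begin{enumerate}[1.]
  \item System \eqref{eq:system} has the S-ISS-VSR property.
  \item The following four conditions hold.
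    \begin{enumerate}[i)]
    \item For some $\mathring T>0$, $\bar F(0,0,T)=0$ whenever $0<T<\mathring T$.
    \item For some $\hat T>0$, each $\epsilon>0$ admits $\delta>0$ such that
      $|\bar F(x,e,T)|<\epsilon$ if $|x|,|e|\le\delta$ and $0<T<\hat T$.
    \item There are functions $C,\check T:\R_{\ge0}^2\to(0,\infty)$, respectively
      nondecreasing and nonincreasing in each argument, such that
      $|\bar F(x,e,T)|\le C(M,E)$ if $|x|\le M$, $|e|\le E$ and
      $0<T<\check T(M,E)$.
    \item There are $\alpha_1,\alpha_2,\alpha_3\in\Kinf$ and $\rho\in\K$ for which
      each pair $M,E\ge0$ admits $\tilde T=\tilde T(M,E)>0$ and
      $V=V_{M,E}:\R^n\to[0,\infty]$ with
      \begin{align}
        \label{eq:lower}
        \alpha_1(|x|)&\le V(x)&&\text{for }x\in\R^n,\\
        \label{eq:upper}
        V(x)&\le\alpha_2(|x|)&&\text{for }|x|\le M,
      \end{align}
      and with
      \begin{equation}
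        \label{eq:decrease}
        V(\bar F(x,e,T))-V(x)\le-T\alpha_3(|x|)
      \end{equation}
      whenever
      \begin{equation}
        \label{eq:region}
        \rho(|e|)\le|x|\le M,\qquad |e|\le E,\qquad 0<T<\tilde T.
      \end{equation}
    \end{enumerate}
  \end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1 $\Rightarrow$ 2)
Take $\beta$, $\gamma$ and $T^\star$ from Definition~\ref{def:iss}, with
$T^\star\le1$ nonincreasing in each argument.

\emph{Conditions i)--iii).} At $k=1$, \eqref{eq:iss} gives
$|\bar F(x,e,T)|\le\beta(|x|,0)+\gamma(|e|)$ for $|x|\le M$, $|e|\le E$ and
$0<T<T^\star(M,E)$. Hence i)--iii) hold with $\mathring T=\hat T=T^\star(1,1)$,
$\check T=T^\star$ and $C(M,E)=1+\beta(M,0)+\gamma(E)$.

\emph{Condition iv).} We first bound the time that $\beta(s,\cdot)$ takes to fall
to $s/8$. The function $a\mapsto\min\{j\in\N_0:8a\beta(a,j)\le1\}$ is
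nondecreasing and vanishes near $0$, so by Lemma~\ref{lem:majorant} it has a
majorant $N\in\Kinf$. For $s>0$ and $a=\max\{s,1/s\}$ we get
$\beta(s,N(a))\le\beta(a,N(a))\le1/(8a)\le s/8$. Therefore
\begin{equation}
  \label{eq:time}
  \beta(s,t)\le s/8\qquad\text{if }s>0\text{ and }t\ge N(s)+N(1/s).
\end{equation}
Define
\[
  \rho:=8\gamma,\qquad
  \alpha_3(s):=\frac s4\exp(-N(1/s)),\qquad
  p(s):=\alpha_3(s)\exp(-N(s)),
\]
with $\alpha_3(0):=0$. Then $\rho,\alpha_3\in\Kinf$ and $0\le p(s)\le s/4$.

Fix $M,E\ge0$ and let $\tilde T:=T^\star(M,E)$. Call a finite trajectory
$x_0,\dots,x_k$ of \eqref{eq:system}, with $k\in\N_0$, \emph{admissible} if
\begin{equation}
  \label{eq:admissible}
  2\gamma(|e_i|)\le|x_k|,\qquad |e_i|\le E,\qquad 0<T_i<\tilde T
  \qquad\text{for all }i<k.
\end{equation}
Let $\A(x)$ be the set of pairs $(|x_k|,t_k)$ given by the admissible trajectories
with $x_0=x$. It contains $(|x|,0)$. If $|x|\le M$, then \eqref{eq:iss} applies to
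these trajectories (continue them with zero inputs and periods $\tilde T/2$), and
its last term is at most $|x_k|/2$. Thus
\begin{equation}
  \label{eq:absorb}
  r\le2\beta(|x|,t)\qquad\text{for }(r,t)\in\A(x),\ |x|\le M.
\end{equation}
Set
\begin{equation}
  \label{eq:W}
  W(x):=\sup_{(r,t)\in\A(x)}r\,w(t),\qquad\text{where }w(t):=2-\exp(-t).
\end{equation}
Since $1\le w\le2$, we have
\begin{equation}
  \label{eq:Wbounds}
  W(x)\ge|x|\quad\text{for all }x,\qquad
  W(x)\le4\beta(|x|,0)\quad\text{for }|x|\le M.
\end{equation}

\begin{claim}
  \label{clm:decrease}
  If \eqref{eq:region} holds and $y:=\bar F(x,e,T)$, then $W(y)\le W(x)-Tp(|x|)$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{clm:decrease}:}
Write $s:=|x|$ and let $(r,t)\in\A(y)$. We must show that $r\,w(t)+Tp(s)\le W(x)$.

If $r\le s/4$, then, because $T\le1$,
\[
  r\,w(t)+Tp(s)\le s/2+s/4\le W(x).
\]

If $r>s/4$, then $2\gamma(|e|)=\rho(|e|)/4\le s/4<r$. Placing the step from $x$ to
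$y$ in front of an admissible trajectory that yields $(r,t)$ therefore preserves
\eqref{eq:admissible}, and so $(r,t+T)\in\A(x)$. By \eqref{eq:absorb},
$\beta(s,t+T)\ge r/2>s/8$. This forces $s>0$ and, by \eqref{eq:time},
$t+T<N(s)+N(1/s)$. Using $\exp(T)-1\ge T$, we obtain
\begin{align*}
  W(x)-r\,w(t)&\ge r\,[w(t+T)-w(t)]=r\exp(-t-T)\,[\exp(T)-1]\\
  &\ge\frac s4\exp\big(-N(s)-N(1/s)\big)\,T=Tp(s),
\end{align*}
as required.\mer

\medskip
Let $\phi(s):=s\exp(N(s))$, $\phi(\infty):=\infty$, and $V:=\phi\circ W$. By
\eqref{eq:Wbounds}, the bounds \eqref{eq:lower} and \eqref{eq:upper} hold with the
$\Kinf$ functions $\alpha_1(s):=s$ and $\alpha_2(s):=\phi(4\beta(s,0))$. Under
\eqref{eq:region}, Claim~\ref{clm:decrease} gives in particular
$W(y)\le W(x)<\infty$, and hence
\begin{align*}
  V(y)&\le\big[W(x)-Tp(|x|)\big]\exp\big(N(W(x))\big)\\
  &\le V(x)-Tp(|x|)\exp(N(|x|))=V(x)-T\alpha_3(|x|).
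\end{align*}
This is \eqref{eq:decrease}. None of $\alpha_1,\alpha_2,\alpha_3,\rho$ depends on
$M$ or $E$, so iv) holds.

\medskip
(2 $\Rightarrow$ 1)
We first bound the steps that \eqref{eq:decrease} does not cover. Let
$\bar T(s):=\min\{\hat T,\check T(\rho(s),s)\}$, a positive nonincreasing
function, and
\[
  g(s):=\sup\big\{|\bar F(x,e,T)|:\ |e|\le s,\ |x|\le\rho(|e|),\
  0<T<\bar T(|e|)\big\}.
\]
The function $g$ is nondecreasing, $g(s)\le C(\rho(s),s)$ by iii), and $g(s)\to0$
as $s\to0^+$ by ii). Take $\eta\in\Kinf$ with $\eta\ge g$ from
Lemma~\ref{lem:majorant}, and put $\sigma:=\alpha_2\circ\eta$ and
$\alpha:=\alpha_3\circ\alpha_2^{-1}$. Given $M_0,E\ge0$, set
\begin{gather*}
  c:=\max\{\alpha_2(M_0),\sigma(E)\},\qquad
  M:=\max\{M_0,\eta(E),\alpha_1^{-1}(c)\},\\
  T^\star(M_0,E):=\min\{\tilde T(M,E),\bar T(E)\}.
\end{gather*}
Consider a solution with $|x_0|\le M_0$, $\sup_i|e_i|\le E$ and
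$\{T_i\}\in\Phi(T^\star(M_0,E))$, and write $v_i:=V_{M,E}(x_i)$.

Suppose that $v_i\le c$, so that $|x_i|\le M$ by \eqref{eq:lower}. If
$\rho(|e_i|)\le|x_i|$, then \eqref{eq:decrease} and \eqref{eq:upper} give
$v_{i+1}\le v_i-T_i\alpha(v_i)$. Otherwise, since $T_i<\bar T(E)\le\bar T(|e_i|)$,
we have $|x_{i+1}|\le\eta(|e_i|)\le M$, and \eqref{eq:upper} gives
$v_{i+1}\le\sigma(|e_i|)$. In both cases $x_{i+1}$ exists and
\begin{equation}
  \label{eq:maxform}
  v_{i+1}\le\max\{v_i-T_i\alpha(v_i),\ \sigma(|e_i|)\}\le c.
\end{equation}
As $v_0\le c$, induction shows that \eqref{eq:maxform} holds for all $i\in\N_0$.

Now fix $k$. If $v_k\le\sigma(\sup_{i<k}|e_i|)$, then
$|x_k|\le\gamma(\sup_{i<k}|e_i|)$, where $\gamma:=\alpha_1^{-1}\circ\sigma\in\Kinf$.
If not, read \eqref{eq:maxform} backwards, for $i=k-1,\dots,0$. At each stage
$v_{i+1}\ge v_k>\sigma(|e_i|)$, which forces $v_{i+1}\le v_i-T_i\alpha(v_i)$ and
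hence $v_i\ge v_k$. Thus $v_i-v_{i+1}\ge T_i\alpha(v_k)$ for all $i<k$, and
summation yields
\begin{equation}
  \label{eq:telescope}
  v_k+t_k\,\alpha(v_k)\le v_0\le\alpha_2(|x_0|).
\end{equation}
Let $\psi_t(v):=v+t\alpha(v)$. Each $\psi_t$, $t\ge0$, is in $\Kinf$, and for
$v>0$ the value $\psi_t(v)$ increases strictly to $\infty$ with $t$. Hence
\[
  \beta(s,t):=\alpha_1^{-1}\big(\psi_t^{-1}(\alpha_2(s))\big)
\]
is of class $\KL$, and \eqref{eq:lower} and \eqref{eq:telescope} give
$|x_k|\le\beta(|x_0|,t_k)$. In either case \eqref{eq:iss} holds, with $\beta$ and
$\gamma$ independent of $M_0$ and $E$.
\end{proof}

Condition i) was not needed for sufficiency; it is in fact a consequence of ii).
Semiglobality causes no extra work in the converse direction because
Claim~\ref{clm:decrease} applies \eqref{eq:iss} only to trajectories that start at
$x$. It does not matter whether $y$, or any later state, leaves the ball of
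radius $M$.

The proof of Theorem~\ref{thm:main} is complete at this point. As a by-product,
letting the final state also decide which sampling periods are admissible removes
the dependence of $V$ on $M$ and $E$.

\begin{proposition}
  \label{prop:single}
  If \eqref{eq:system} is S-ISS-VSR, then iv) holds with a single, not necessarily
  continuous, function $V:\R^n\to\R_{\ge0}$ for all $M,E\ge0$. Only $\tilde T$
  depends on $M$ and $E$.
\end{proposition}

\begin{proof}
Keep the notation of the proof of (1 $\Rightarrow$ 2). Let
$\theta(r):=T^\star(4r,\gamma^{-1}(r/2))$, a positive nonincreasing function, and
replace \eqref{eq:admissible} by
\[
  2\gamma(|e_i|)\le|x_k|,\qquad 0<T_i<\theta(|x_k|)\qquad\text{for all }i<k.
\]
Then $\A$, $W$ and $V=\phi\circ W$ do not involve $M$ or $E$. If $(r,t)\in\A(x)$
and $r\ge|x|/4$, then \eqref{eq:iss} applies with the bounds $4r$ and
$\gamma^{-1}(r/2)$, and gives $r\le2\beta(|x|,t)$. Since $\beta(s,0)\ge s$, it
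follows that $r\le2\beta(|x|,0)$ for every $(r,t)\in\A(x)$. So both bounds in
\eqref{eq:Wbounds} hold on all of $\R^n$.

Given $M,E\ge0$, let $\bar r:=2\beta(C(M,E),0)$ and
$\tilde T:=\min\{T^\star(M,E),\theta(\bar r)\}\le1$. Under \eqref{eq:region} we
have $|y|\le C(M,E)$, so every $(r,t)\in\A(y)$ satisfies $r\le\bar r$ and therefore
$T<\theta(r)$. Consequently, when $r>|x|/4$, we again have $(r,t+T)\in\A(x)$ and
$r\le2\beta(|x|,t+T)$. These two facts and \eqref{eq:Wbounds} are all that the
proof of Claim~\ref{clm:decrease} uses about $\A$. The claim therefore holds, and
\eqref{eq:lower}--\eqref{eq:decrease} follow from it as before.
\end{proof}

\section{Example}
\label{sec:example}

The sufficiency proof gives explicit bounds. Take the integrator $\dot x=u$ under
zero-order hold, with the feedback $u_k=-(x_k+e_k)^3$. Its exact closed-loop model is
\[
  \bar F(x,e,T)=x-T(x+e)^3.
\]
No bound on the sampling periods works for all initial states: with zero input, a
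constant period $T$ and $Tx_0^2\ge3$, the value $|x_k|$ at least doubles at each step.

Conditions i)--iii) hold with $\mathring T=\hat T=\check T=1$. For iv), take
$V(x)=|x|$, $\alpha_1(s)=\alpha_2(s)=s$, $\rho(s)=2s$ and $\tilde T=1/(1+4M^2)$.
Under \eqref{eq:region} we can write $x+e=\lambda x$ with $\lambda\in[1/2,3/2]$.
Then $T\lambda^3x^2<1$, so
\[
  |\bar F(x,e,T)|=|x|\,(1-T\lambda^3x^2)\le|x|-T|x|^3/8.
\]
Thus iv) holds with $\alpha_3(s)=s^3/8$, and the model is S-ISS-VSR. In the proof
of (2 $\Rightarrow$ 1) we may take $\eta(s)=2s+27s^3$. Suppose that $|x_0|\le M_0$,
$\sup_i|e_i|\le E$, and all periods are below $1/(1+4\max\{M_0,\eta(E)\}^2)$. Then,
for each $k$,
\[
  |x_k|\le\eta\Big(\sup_{i<k}|e_i|\Big)
  \qquad\text{or}\qquad
  |x_k|+t_k|x_k|^3/8\le|x_0|.
\]

\section{Conclusions}
\label{sec:conclusions}

The characterization of S-ISS-VSR in \cite{VH18} can be proved directly from the
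definitions. Necessity rests on the supremum \eqref{eq:W} and the two cases of
Claim~\ref{clm:decrease}, and sufficiency on the sum \eqref{eq:telescope}. The
characterization of robust semiglobal stability in \cite[Lemma~3.1]{VH18} is
neither used nor reproved, and neither Sontag's $\KL$ lemma nor a comparison
principle is required. The Lyapunov function can moreover be chosen finite and
independent of the bounds on the state and input. As in \cite{VH18}, its continuity
is not asserted.

\appendix

\section{Proof of Lemma~\ref{lem:majorant}}
\label{app:majorant}

The hypotheses imply $g(0)=0$. Let $\eta(s):=s+\int_1^2g(\lambda s)\,d\lambda$.
Since $g$ is nondecreasing, $\eta$ is strictly increasing and unbounded, and
$g(s)\le\eta(s)\le s+g(2s)$. In particular, $\eta(0)=0$ and $\eta$ is continuous at
$0$. For $s>0$, continuity follows from
$\eta(s)=s+\frac1s\int_s^{2s}g(\tau)\,d\tau$.\qed

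\end{document}
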